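\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\PaC}{\texttt{PaC}}
\newcommand{\RaC}{\texttt{RaC}}
\newcommand{\SaM}{\texttt{SaM}}

\title{Parametric maximum closure on crown-free precedence graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parametric \emph{Maximum Closure Problem} the value of each vertex of a precedence graph decreases affinely with a parameter $\lambda$, and a best closed set is required for every $\lambda$. Dose, Furini and Locatelli solve this problem on directed forests by a greedy algorithm, \emph{Peel-and-Contract} (\PaC). Its rule makes sense on any acyclic graph once transitive arcs are deleted, and we ask where it remains correct. We prove that it is correct whenever the reachability order contains no crown, and that this condition is also necessary among graphs with a single initial vertex. Crown-free graphs include forests, two-dimensional grids and plane $st$-graphs, and they exclude no minor. We then give a deterministic algorithm, \emph{Split-and-Merge} (\SaM), which solves the problem on a crown-free graph with $n$ vertices and $m$ arcs in $\mathcal O(n\log n)$ operations and $\mathcal O(n)$ space, given an elimination ordering of the graph. The ordering can be found in $\mathcal O(n(n+m))$ time in general, and in $\mathcal O(n)$ time for the three classes above. In particular, exact weighted least-squares isotonic regression on a two-dimensional grid with $n$ points takes $\mathcal O(n\log n)$ operations. The best published strongly polynomial bound known to us is $\mathcal O(n^2)$.
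\end{abstract}

\section{Introduction}
This paper concerns the parametric \emph{Maximum Closure Problem} (MCP) on precedence graphs that need not be forests. Let $G=(V,A)$ be a directed acyclic graph with $n$ vertices and $m$ arcs. A set $S\subseteq V$ is \emph{closed} if $i\in S$ and $(i,j)\in A$ imply $j\in S$. Each vertex $i$ has an integer profit $p_i$ and an integer weight $w_i>0$, and $P(S)$ and $W(S)$ denote their sums over $S$. The problem is to solve
\begin{equation}\label{eq:mcp}
\max\{P(S)-\lambda W(S): S\text{ closed}\}
\end{equation}
for all real $\lambda$.

We use the following standard facts (see \cite[Section 1]{DFL}). Problem \eqref{eq:mcp} has a largest optimal solution $S(\lambda)$, and each vertex has a \emph{threshold} $\theta_v$ such that
\[
S(\lambda)=\{v:\theta_v\ge\lambda\}.
\]
The distinct thresholds $\lambda_1>\dots>\lambda_k$ are the \emph{breakpoints}, and the sets $\mathcal I_r=\{v:\theta_v=\lambda_r\}$ are the \emph{closure layers}. They satisfy $\lambda_r=P(\mathcal I_r)/W(\mathcal I_r)$. Both $S(\lambda_r)$ and $S(\lambda_r)\setminus\mathcal I_r$ are optimal at $\lambda_r$, while away from the breakpoints the optimal solution is unique. Finally, $\mathcal I_1$ is the largest nonempty closed set of maximum profit-to-weight ratio, and the layers of $G-\mathcal I_1$ are $\mathcal I_2,\dots,\mathcal I_k$. Running times count arithmetic operations, comparisons and pointer operations.

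Dose, Furini and Locatelli \cite{DFL} compute the layers of a directed forest by a greedy algorithm called Peel-and-Contract (\PaC). It gives each arc $(i,j)$ the ratio of the set of vertices needed by $i$ but not by $j$, and it contracts the best arc unless a vertex with no leaving arc has a better ratio. Their proof relies on the forest structure, but the rule does not mention it. We therefore ask: \emph{on which precedence graphs is this rule correct, and can the layers of all those graphs be computed as fast as the layers of a forest?}

\subsection{Related work}
On arbitrary graphs, parametric flow algorithms find all layers in $\mathcal O(mn\log n)$ time or slightly less \cite{GGT,Hochbaum}. Bisection on $\lambda$ combined with the flow algorithm of \cite{CKLPGS} takes almost-linear time when the data are polynomially bounded integers. Our bounds do not depend on the size of the data.

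Greedy contraction on rooted trees goes back to Horn \cite{Horn} and to Adolphson and Hu \cite{AH}. The bound $\mathcal O(n\log n)$ is known for series-parallel orders \cite{Lawler,Eppstein}. For forests with arbitrary arc directions, \cite{DFL} gives \PaC, which takes $\mathcal O(n^2)$ time, and Rake-and-Compress (\RaC), which takes $\mathcal O(n\log n)$ time and space. The latter time bound also follows from the algorithm of Kolmogorov, Pock and Rol\'inek \cite{KPR} for total variation on trees, by using large one-sided penalties. On a forest our algorithm reduces to their clipping recursion.

The thresholds are the weighted least-squares isotonic regression of the ratios $p_v/w_v$ \cite{BBBB}. On a two-dimensional grid, Spouge, Wan and Wilbur \cite{SWW} compute this regression in $\mathcal O(n^2)$ time, and we know of no better published bound that is independent of the data. Stout \cite{Stout} obtains $\mathcal O(n\log n)$ for absolute deviations. For least squares his partitioning method takes $\mathcal O(n)$ time per bit of accuracy.

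Our proofs use three earlier ideas. The first is the theorem of Ajtai \cite{Ajtai} and of Kelly and Rival \cite{KR} that lattices without crowns can be dismantled one element at a time. The second is optimization by successive elimination, which is well established for the related totally balanced matrices and $\beta$-acyclic hypergraphs \cite{HKS,DPDG}. For a fixed $\lambda$, our elimination step is a simple instance of it. The third is that sorted sets can be split and merged in logarithmic amortized time, even when the merged sets interleave. This is due to Iacono and \"Ozkan \cite{IO}, and our data structure follows the simpler approach of Karczmarz \cite{Karczmarz}.

\subsection{Statement of contributions}
In Section~\ref{sec:pac} we prove that \PaC\ is correct for all profits and weights on every crown-free graph. Conversely, if a graph has a single initial vertex and contains a crown, then the first contraction is already wrong for suitable profits and unit weights. Thus $G$ is crown-free if and only if \PaC\ is always correct after the addition of one vertex that needs all the others (Theorem~\ref{thm:char}). With several initial vertices, \PaC\ can also be correct on graphs that contain a crown, and we do not classify those graphs.

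In Section~\ref{sec:sam} we present Split-and-Merge (\SaM). Given an elimination ordering of a crown-free graph, it computes the layers in $\mathcal O(n\log n)$ time and $\mathcal O(n)$ space (Theorem~\ref{thm:sam}). This matches the lower bounds in \cite[Observation 1]{DFL}, which hold even without arcs. The ordering depends only on the graph and can be found in $\mathcal O(n(n+m))$ time.

In Section~\ref{sec:classes} we find the ordering in linear time for forests, grids and plane $st$-graphs. This lowers the strongly polynomial bound for least-squares isotonic regression on a two-dimensional grid from $\mathcal O(n^2)$ to $\mathcal O(n\log n)$.

\section{Peel-and-Contract on crown-free graphs}\label{sec:pac}

\subsection{Notation and definitions}
Let $F_i$ be the set of vertices reachable from $i$, including $i$. We write $j\preceq i$ if $j\in F_i$. If also $j\ne i$, we write $j\prec i$ and say that $j$ is \emph{below} $i$ and $i$ is \emph{above} $j$. The closed sets depend only on this order. A vertex is \emph{final} if no arc leaves it, and \emph{initial} if no arc enters it. An arc $(i,j)$ is \emph{transitive} if some other directed path leads from $i$ to $j$. For $c\in\mathbb R^V$ we put $c(Y)=\sum_{v\in Y}c_v$.

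\begin{definition}
The \emph{wing} of an arc $a=(i,j)$ is $F_a=F_i\setminus F_j$. An iteration of \PaC\ deletes the transitive arcs and computes the largest ratio $\mu$ among all wings and all final vertices. It then performs one of two steps.
\begin{itemize}
\item \emph{Contract.} If some wing has ratio $\mu$, the ends of one such arc are identified, and their profits and weights are added.
\item \emph{Peel.} Otherwise the final vertices of ratio $\mu$ are deleted, and the original vertices they represent are output as the next layer.
\end{itemize}
We call \PaC\ \emph{exact} on $G$ if it outputs $\mathcal I_1,\dots,\mathcal I_k$ for all profits, all weights and all ways of breaking ties.
\end{definition}

Contracting a non-transitive arc creates no directed cycle, so the algorithm is well defined. On a forest it is the algorithm of \cite{DFL}.

\begin{definition}
A \emph{crown} consists of distinct vertices $a_1,\dots,a_\ell,b_1,\dots,b_\ell$, with $\ell\ge2$, among which the only strict relations are $a_i\prec b_i$ and $a_{i+1}\prec b_i$, with indices modulo $\ell$. For $\ell=2$ we also require that there is no \emph{middle vertex}, that is, no $z$ with $a_1,a_2\preceq z\preceq b_1,b_2$. A graph or order without a crown is \emph{crown-free}.
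\end{definition}

\begin{definition}
An element $x$ of an order is \emph{thin} if the elements below $x$, if any, have a greatest member $\lo(x)$, and the elements above $x$, if any, have a least member $\hi(x)$. An \emph{elimination ordering} of $G$ is a numbering $1,\dots,n$ of $V$ in which every $x$ is thin in the restriction of $\preceq$ to $\{x,\dots,n\}$. It is given together with the vertices $\lo(x)$ and $\hi(x)$ in these restrictions.
\end{definition}

In a graph without transitive arcs, a vertex is thin exactly when it has at most one entering arc and at most one leaving arc.

\subsection{Elimination orderings}
We use the following part of the characterization of dismantlable lattices.

\begin{fact}[\cite{Ajtai,KR}]\label{fact:kr}
A finite lattice that contains no crown with $\ell\ge3$ has a doubly irreducible element, that is, a thin element.
\end{fact}

\begin{proposition}\label{prop:order}
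Every crown-free graph has an elimination ordering, and one can be found in $\mathcal O(n(n+m))$ time.
\end{proposition}
\begin{proof}
We first show by induction that a nonempty crown-free order has a thin element. Add a least element $\bot$ and a greatest element $\top$. Two elements with two distinct minimal upper bounds would give a crown with $\ell=2$, so the enlarged order is a lattice. By Fact~\ref{fact:kr} it has a thin element. If this element lies in $V$, it is thin in $V$. If it is $\bot$, then $V$ has a least element $y$. In that case either $V=\{y\}$, or the crown-free order $V\setminus\{y\}$ has a thin element, which stays thin in $V$. The case of $\top$ is symmetric.

Removing a thin element $x$ from the order creates no crown, because if $x$ is a middle vertex then so is $\lo(x)$. Hence thin elements can be removed greedily.

To do this, first delete the transitive arcs, with one graph search per vertex. When $x$ is removed and both $\hi(x)$ and $\lo(x)$ exist, add the arc $(\hi(x),\lo(x))$ unless a search shows that it would be transitive. No other arc becomes transitive and the number of arcs does not grow, so each removal costs $\mathcal O(n+m)$.
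\end{proof}

\begin{proposition}\label{prop:minor}
Suppose that $G$ has no transitive arcs and has an elimination ordering. Let $G'$ arise from $G$ by deleting a final vertex or contracting an arc. Then $G'$ has an elimination ordering.
\end{proposition}
\begin{proof}
We use induction on $n$. Let $x$ be the first vertex of the ordering. Its only possible arcs are $(\hi(x),x)$ and $(x,\lo(x))$. Let $H$ be the graph without transitive arcs that represents $\preceq$ on $V\setminus\{x\}$. It has an elimination ordering. If the operation deletes $x$ or contracts an arc at $x$, then $G'$ represents the same order as $H$, and we are done.

Otherwise the deleted vertex is final in $H$, or the contracted arc is an arc of $H$. Applying the operation to $H$ gives a graph $H'$, which has an elimination ordering by induction. In $G'$ the vertex $x$ still has at most one entering and one leaving arc, so it is thin. Bypassing $x$ before or after the operation gives the same reachability among the other vertices, so $G'$ induces on them the order of $H'$. Thus $x$, followed by the ordering of $H'$, is an elimination ordering of $G'$.
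\end{proof}

\subsection{Correctness on crown-free graphs}
The next inequality takes the place of the decomposition of closed sets into wings used in \cite{DFL}.

\begin{proposition}\label{prop:ineq}
Suppose that $G$ has an elimination ordering, and let $c\in\mathbb R^V$ satisfy
\begin{equation}\label{eq:mono}
c(F_i)\le c(F_j)\le0\qquad\text{whenever }j\preceq i.
\end{equation}
Then every closed set $M$ satisfies $c(M)\le c(F_v)$ for all $v\in M$. In particular, $c(M)\le0$.
\end{proposition}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $x$ be the first vertex, $a=\lo(x)$ and $b=\hi(x)$. If $a$ does not exist, put $F_a=\emptyset$. If $b$ does not exist, regard it as belonging to no set. Since $F_x=F_a\cup\{x\}$, condition \eqref{eq:mono} gives $c_x\le0$.

Define $c'$ on $V\setminus\{x\}$ by adding $c_x$ to the entry of $b$, if there is one. For closed $M$,
\begin{equation}\label{eq:transfer}
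c(M)=\begin{cases}
c'(M\setminus\{x\})+c_x&\text{if }x\in M\text{ and }b\notin M,\\
c'(M\setminus\{x\})&\text{otherwise.}
\end{cases}
\end{equation}
For $y\ne x$, the set $F_y$ contains $x$ if and only if it contains $b$. Hence $c'(F_y\setminus\{x\})=c(F_y)$, and the induction hypothesis applies to $c'$ and the order on $V\setminus\{x\}$.

If $v\ne x$, we obtain $c(M)\le c'(M\setminus\{x\})\le c(F_v)$. If $v=x$ and $b\in M$, the same bound for $b$ gives $c(M)\le c(F_b)\le c(F_x)$. If $v=x$ and $b\notin M$, induction gives $c'(M\setminus\{x\})\le c(F_a)$, whether or not $a$ exists. Then \eqref{eq:transfer} yields $c(M)\le c(F_a)+c_x=c(F_x)$.
\end{proof}

\begin{proposition}\label{prop:exact}
If $G$ has an elimination ordering, then \PaC\ is exact on $G$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:minor} it suffices to justify the first iteration. Let $c=p-\mu w$. Every wing and every final vertex has nonpositive $c$-value, so \eqref{eq:mono} holds. Proposition~\ref{prop:ineq} gives $c(\mathcal I_1)\le0$, and therefore all thresholds are at most $\mu$.

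Suppose that $(u,v)$ is contracted, so that $c(F_u)=c(F_v)$. Let $S=S(\theta_v)$ and $D=F_u\setminus S$. The closed set $F_u\cap S$ contains $v$, so $c(F_u\cap S)\le c(F_v)=c(F_u)$. It follows that
\[
P(D)-\theta_vW(D)\ge c(D)\ge0.
\]
The set $S\cup D$ is closed and $S$ is the largest optimal solution at $\theta_v$, so $D=\emptyset$. Thus $\theta_u\ge\theta_v$, and the arc gives the reverse inequality. The contraction discards only closed sets that separate $u$ from $v$, and no $S(\lambda)$ is such a set. Hence it preserves the layers.

Suppose instead that a set $B$ of final vertices is peeled. Then every wing has negative $c$-value, so $c(F_v)<0$ for all $v\notin B$. By Proposition~\ref{prop:ineq}, every closed set not contained in $B$ has ratio less than $\mu$. Since $B$ is closed and has ratio $\mu$, we get $B=\mathcal I_1$.
\end{proof}

\subsection{Failure in the presence of a crown}
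Consider first a crown with $\ell=2$ and a fifth vertex $t$ with arcs to $b_1$ and $b_2$. Take unit weights and the profits $p_{a_1}=p_{a_2}=0$, $p_{b_1}=p_{b_2}=3$ and $p_t=1$. The crown is the first layer, with ratio $3/2$, and $\{t\}$ is the second. However, the best wings are $\{t,b_1\}$ and $\{t,b_2\}$, with ratio $2$, so \PaC\ contracts an arc between the two layers. Every crown causes an error of this kind when some vertex needs all the others.

\begin{proposition}\label{prop:fail}
Suppose that $G$ has a single initial vertex and contains a crown. Then there are integer profits for which, with unit weights, the first iteration of \PaC\ must contract an arc between two different layers.
\end{proposition}
\begin{proof}
We may assume that $G$ has no transitive arcs. Let $t$ be the initial vertex, so that $F_t=V$. Choose a crown minimizing $\sum_i|F_{b_i}|$.

No $x\prec b_i$ is above both $a_i$ and $a_{i+1}$. Indeed, such an $x$ would be above no other vertex of the crown. We could not have $x\preceq b_j$ with $j\ne i$ either: for $\ell\ge3$ this contradicts the relations of the crown, and for $\ell=2$ it makes $x$ a middle vertex. So $x$ could replace $b_i$. For $\ell=2$ this creates no middle vertex, since one would also be a middle vertex of the original crown. This contradicts minimality.

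Put
\[
U=\{x:a_i\preceq x\text{ for some }i\},\qquad M=F_{b_1}\cup\dots\cup F_{b_\ell},
\]
and define $q\in\mathbb Z^V$ by the equations
\begin{equation}\label{eq:q}
q(F_x)=-1\quad(x\in U),\qquad q(F_x)=0\quad(x\notin U).
\end{equation}
This system is triangular with unit diagonal. It has a unique solution, whose values on a closed set are determined by the equations for that set. Since $V\setminus U$ is closed, $q$ vanishes there. On $M$, the vector with entries $-1$ at the $a_i$, $+1$ at the $b_i$ and $0$ elsewhere satisfies \eqref{eq:q}, by the previous paragraph. Hence $q(M)=0$, whereas $q(V)=q(F_t)=-1$.

Consider the instance with profits $q$ and unit weights. Its last layer $\mathcal I_k$ contains $t$, and $\lambda_k<0$ because $q(V)<0$. We claim that $U\not\subseteq\mathcal I_k$. Otherwise $q$ vanishes on $S=V\setminus\mathcal I_k$. The closed set $S\cup M$ then has profit $0$, as $S$ does, and it has larger weight because it contains $a_1$. It is therefore better than $S$ at $\lambda_k$, which is impossible.

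So some $y\in U$ has $\theta_y>\theta_t$. A directed path from $t$ to $y$ stays in $U$ and contains an arc $(u,v)$ with $\theta_u<\theta_v$. Choose $\lambda^*\in(\theta_u,\theta_v)$ that is not a breakpoint. The unique optimal solution at $\lambda^*$ contains $v$ and not $u$.

We now perturb $q$ so that \PaC\ selects this arc. The graph obtained by contracting $(u,v)$ is acyclic. Hence there are positive integers $r(x)$ with $r(u)=r(v)$ and $r(i)>r(j)$ for every other arc $(i,j)$. For a positive integer $K$, define integer profits $p$ by
\[
P(F_x)=Kq(F_x)-r(x)\qquad(x\in V).
\]
Every arc $(i,j)$ satisfies $q(F_i)\le q(F_j)$, with equality for $(u,v)$. Thus the wing of $(u,v)$ has profit $0$, while all other wings and all final vertices have negative profit. So \PaC\ must contract $(u,v)$. On the other hand, $p/K\to q$ as $K\to\infty$. For large $K$, the unique optimal solution for the profits $p$ at $K\lambda^*$ therefore still separates $u$ from $v$.
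\end{proof}

Let $G^+$ be obtained from $G$ by adding a vertex with arcs to all initial vertices of $G$.

\begin{theorem}\label{thm:char}
For a directed acyclic graph $G$ the following are equivalent:
\begin{enumerate}
\item[(a)] $G$ is crown-free;
\item[(b)] $G$ has an elimination ordering;
\item[(c)] \PaC\ is exact on $G^+$.
\end{enumerate}
These conditions imply that \PaC\ is exact on $G$. If $G$ has a single initial vertex, the converse holds as well.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:order} shows that (a) implies (b). An elimination ordering of $G$ extends to $G^+$ by placing the new vertex last, so (b) implies (c) by Proposition~\ref{prop:exact}. A crown of $G$ is a crown of $G^+$, so (c) implies (a) by Proposition~\ref{prop:fail}. The last two claims are Propositions~\ref{prop:exact} and~\ref{prop:fail} applied to $G$.
\end{proof}

\begin{remark}
The converse needs the assumption on initial vertices, since \PaC\ is exact on the four-vertex crown. Each proper closed subset of this graph lies in one of the trees $F_{b_1}$ and $F_{b_2}$, where Proposition~\ref{prop:ineq} applies. The whole vertex set is the disjoint union of the wings $\{b_1,a_2\}$ and $\{b_2,a_1\}$. These two facts suffice for the argument of Proposition~\ref{prop:exact} in the first iteration, after which at most three vertices remain.
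\end{remark}

\begin{remark}
The dual variant \texttt{DPaC} of \cite{DFL} is \PaC\ with arcs reversed and profits negated. Reversal preserves crowns, so \texttt{DPaC} is exact on crown-free graphs. Among graphs with a single final vertex it is exact on no others.
\end{remark}

\section{Split-and-Merge (\SaM) algorithm for crown-free graphs}\label{sec:sam}
Throughout this section $V=\{1,\dots,n\}$ is numbered by a given elimination ordering. A contraction in \PaC\ must be valid for all $\lambda$ at once. In \SaM\ we instead attach $x$ to $\lo(x)$ for small $\lambda$ and to $\hi(x)$ for large $\lambda$. This lets us process the vertices in an order that does not depend on the data.

\subsection{Bottom-up phase}
For a function $g$ write $g^+=\max\{g,0\}$ and $g^-=\min\{g,0\}$. For $x=1,\dots,n$ define
\begin{equation}\label{eq:g}
g_x(\lambda)=p_x-\lambda w_x+\sum_{y:\,\lo(y)=x}g_y^+(\lambda)+\sum_{y:\,\hi(y)=x}g_y^-(\lambda).
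\end{equation}
Only vertices $y<x$ occur in the sums. By induction, $g_x$ is continuous and piecewise linear, with all slopes at most $-w_x$. It therefore has a unique zero $z_x$. The bottom-up phase of Algorithm~\ref{alg:sam} computes these zeros.

\begin{algorithm}[htbp]
\caption{\SaM}\label{alg:sam}
\begin{algorithmic}[1]
\State Set $g_v(\lambda)=p_v-\lambda w_v$ for all $v\in V$
\For{$x=1,\dots,n$} \Comment{Bottom-up phase}
\State Find the zero $z_x$ of $g_x$ and split $g_x$ into $g_x^+$ and $g_x^-$
\State If $\lo(x)$ exists, add $g_x^+$ to $g_{\lo(x)}$
\State If $\hi(x)$ exists, add $g_x^-$ to $g_{\hi(x)}$
\EndFor
\For{$x=n,\dots,1$} \Comment{Top-down phase}
\State Compute $\theta_x$ by \eqref{eq:theta}
\EndFor
\State Sort the thresholds and group equal ones into layers
\end{algorithmic}
\end{algorithm}

\subsection{Top-down phase}
Put $\theta_{\lo(x)}=+\infty$ if $\lo(x)$ does not exist, and $\theta_{\hi(x)}=-\infty$ if $\hi(x)$ does not exist.

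\begin{lemma}\label{lem:theta}
Every vertex $x$ satisfies
\begin{equation}\label{eq:theta}
\theta_x=\min\bigl\{\theta_{\lo(x)},\ \max\{z_x,\theta_{\hi(x)}\}\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\lambda$. Let $\Pi_x$ be the closure problem on the order restricted to $\{x,\dots,n\}$, where the value of $v$ is $g_v(\lambda)$ as it stands at the start of iteration $x$ of the bottom-up phase. Then $\Pi_1$ is problem \eqref{eq:mcp}. We describe solutions by $0$--$1$ vectors $\xi$, with $\xi_{\lo(x)}=1$ and $\xi_{\hi(x)}=0$ when the respective vertex does not exist.

Since $x$ is thin, a vector is feasible for $\Pi_x$ if and only if its restriction is feasible for $\Pi_{x+1}$ and
\[
\xi_{\hi(x)}\le\xi_x\le\xi_{\lo(x)}.
\]
This range is nonempty for every feasible restriction, because $\lo(x)\prec\hi(x)$ when both exist. Given the restriction, the largest best choice is
\begin{equation}\label{eq:rule}
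\xi_x=\xi_{\lo(x)}\ \text{ if }g_x(\lambda)\ge0,\qquad
\xi_x=\xi_{\hi(x)}\ \text{ otherwise}.
\end{equation}
It contributes $g_x^+(\lambda)\xi_{\lo(x)}+g_x^-(\lambda)\xi_{\hi(x)}$ to the objective. Up to a constant, these are the terms that iteration $x$ adds to the remaining vertices. Hence the optimal solutions of $\Pi_{x+1}$ are exactly the restrictions of those of $\Pi_x$. Rule \eqref{eq:rule} is monotone in the restriction, so it extends the largest optimal solution of $\Pi_{x+1}$ to that of $\Pi_x$.

It follows that the incidence vector of $S(\lambda)$ satisfies \eqref{eq:rule} for every $x$. Thus $x\in S(\lambda)$ if and only if $\lambda\le\min\{z_x,\theta_{\lo(x)}\}$ or $z_x<\lambda\le\theta_{\hi(x)}$. Since $\theta_{\hi(x)}\le\theta_{\lo(x)}$, this gives \eqref{eq:theta}.
\end{proof}

\subsection{Complexity of the bottom-up phase}
When a forest is eliminated leaf by leaf, one of $g_x^+$ and $g_x^-$ is always discarded. In general both survive, and a single breakpoint may take part in many splits and sums. We must therefore perform these operations without scanning the functions.

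An \emph{item} $e$ is a pair $(p_e,w_e)$ with $w_e\ne0$, and its \emph{position} is $t_e=p_e/w_e$. Items are ordered by position, with ties broken by time of creation. We represent a function by a base pair $(p_0,w_0)$ and a set $X$ of items:
\begin{equation}\label{eq:rep}
g(\lambda)=p_0-\lambda w_0+\sum_{e\in X:\,t_e\le\lambda}(p_e-\lambda w_e).
\end{equation}
Initially $g_v$ has base pair $(p_v,w_v)$ and no items. To add two functions, we add their base pairs and unite their item sets.

To split $g$ at its zero $z$, let
\[
X'=\{e\in X:g(t_e)\ge0\}=\{e\in X:t_e\le z\},\qquad X''=X\setminus X',
\]
and let $(\bar p,\bar w)$ be the sum of the base pair and the items of $X'$. Just to the right of $z$ we have $g(\lambda)=\bar p-\lambda\bar w$, so $\bar w>0$ and $z=\bar p/\bar w$. Substitution in \eqref{eq:rep} shows that
\begin{itemize}
\item $g^+$ has base pair $(p_0,w_0)$ and items $X'\cup\{(-\bar p,-\bar w)\}$;
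\item $g^-$ has base pair $(0,0)$ and items $X''\cup\{(\bar p,\bar w)\}$.
\end{itemize}
No item is ever copied. We keep the item sets of discarded functions, so the current sets always partition the items created so far. The whole phase consists of $n$ splits, $2n$ creations of singleton sets and at most $4n$ unions.

All items are stored in order at the leaves of one search tree $T$, maintained as follows.

\begin{fact}[Weight-balanced trees \cite{BM,WL}; see {\cite[Section III.5.1]{Mehlhorn}}]\label{fact:bb}
A binary search tree with keys at its leaves can be maintained by rotations under $N$ insertions, starting from the empty tree, in $\mathcal O(N\log N)$ time and $\mathcal O(N)$ space, with the following guarantees. Its height is always $\mathcal O(\log N)$. The sum over all rotations of the number of leaves in the rotated subtree is $\mathcal O(N\log N)$.
\end{fact}

Let $h=\mathcal O(\log n)$ bound the height of $T$. A set $X$ \emph{meets} a node of $T$ if the subtree of that node contains an item of $X$. We store $X$ as the tree $R(X)$ formed by the nodes that $X$ meets, with all nodes having only one child suppressed. The nodes of $R(X)$ are called \emph{records}. A record holds its children, the sum of the items in its subtree, the last of these items, and a \emph{label} pointing to the corresponding node of $T$. Each node of $T$ keeps a doubly linked list of the records it labels. A nonempty set $X$ has $2|X|-1$ records, so the total space is $\mathcal O(n)$.

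For the analysis we use the potential
\[
\Phi=\sum_X\bigl|\{\text{nodes of }T\text{ met by }X\}\bigr|,
\]
where the sum runs over the current sets.

\begin{lemma}\label{lem:split}
A split, including the computation of $(\bar p,\bar w)$, takes $\mathcal O(h)$ time and increases $\Phi$ by at most $h$.
\end{lemma}
\begin{proof}
Descend in $R(X)$, maintaining the sum of the base pair and all items to the left of the current subtree. At an internal record, let $e$ be the last item of its left child. The stored sums give $g(t_e)$ in constant time, because items at position $t_e$ contribute zero to this value. If $g(t_e)\ge0$, the left subtree lies in $X'$ and we move right. Otherwise the right subtree lies in $X''$ and we move left. At the leaf we test the remaining item. This also yields $(\bar p,\bar w)$.

We assemble $R(X')$ and $R(X'')$ on the way back. Each record on the search path is assigned to the part containing its child off the path. It joins that child to the piece of the same part returned from below, and is suppressed if that piece is empty. Its label remains correct, and its other fields are recomputed in constant time.

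A node of $T$ met by both $X'$ and $X''$ is a proper ancestor of the last item of $X'$. There are at most $h$ such nodes.
\end{proof}

\begin{lemma}\label{lem:union}
If two disjoint sets meet $d$ common nodes of $T$, their union takes $\mathcal O(1+d)$ time and decreases $\Phi$ by $d$.
\end{lemma}
\begin{proof}
We recurse from the root of $T$. The call at a node $\nu$ receives the trees of the parts of the two sets that lie in the subtree of $\nu$. If one is empty, it returns the other. Otherwise $\nu$ is internal, and each tree is divided between the children of $\nu$ in constant time. A tree whose root is labelled $\nu$ is replaced by its two subtrees. Any other tree lies on one side of $\nu$, which is found by comparing its last item with the search key of $\nu$.

We then recurse on both children. If both results are nonempty, we join them under a new record labelled $\nu$, and otherwise we return the nonempty one. The calls with two nonempty arguments occur exactly at the $d$ common nodes. Each of these nodes is counted twice in $\Phi$ for the two sets and once for their union.
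\end{proof}

\begin{lemma}\label{lem:rot}
After a rotation of a subtree of $T$ with $s$ leaves, all records can be updated in $\mathcal O(s)$ time, and $\Phi$ increases by at most $s$.
\end{lemma}
\begin{proof}
By symmetry, suppose that $\nu$ has left child $\eta$ and right subtree $T_3$, and that $\eta$ has subtrees $T_1,T_2$. We name the nodes after the rotation so that $\nu$ has left subtree $T_1$ and right child $\eta$, with subtrees $T_2,T_3$. Only $\eta$ changes its set of leaves. At most $s$ sets meet it, which proves the bound on $\Phi$.

A tree $R(X)$ changes in just three cases.
\begin{itemize}
\item If $X$ has items in all three subtrees, its records labelled $\nu$ and $\eta$ undergo the same rotation, and the fields of the latter are recomputed.
\item If $X$ has items in $T_2$ and $T_3$ but not in $T_1$, its record labelled $\nu$ is relabelled $\eta$.
\item If $X$ has items in $T_1$ and $T_2$ but not in $T_3$, its record labelled $\eta$ is relabelled $\nu$.
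\end{itemize}
We detect the first two cases by scanning the old list of $\nu$ and inspecting the label and last item of each left child. The records in the old list of $\eta$ that were not seen as left children belong to the third case. Each list has at most $s$ entries, and each entry takes constant time.
\end{proof}

\begin{proposition}\label{prop:bottom}
The bottom-up phase takes $\mathcal O(n\log n)$ time and $\mathcal O(n)$ space.
\end{proposition}
\begin{proof}
An insertion into a nonempty $T$ places a new internal node above an old leaf and the new leaf. Before rebalancing, it changes no existing record and increases $\Phi$ by $\mathcal O(h)$. By Fact~\ref{fact:bb} and Lemmas~\ref{lem:split} and~\ref{lem:rot}, all insertions, rotations and splits take $\mathcal O(n\log n)$ time and increase $\Phi$ by $\mathcal O(n\log n)$ in total. The potential starts at zero and is never negative. By Lemma~\ref{lem:union}, the unions therefore take $\mathcal O(n\log n)$ time as well. The space bound was noted above.
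\end{proof}

The top-down phase takes linear time, and sorting the thresholds takes $\mathcal O(n\log n)$ time. Lemma~\ref{lem:theta} and Proposition~\ref{prop:bottom} now give our second main result.

\begin{theorem}\label{thm:sam}
Given an elimination ordering of a crown-free graph, \SaM\ computes all thresholds and the sequence of closure layers deterministically in $\mathcal O(n\log n)$ time and $\mathcal O(n)$ space.
\end{theorem}

\begin{remark}
The proof applies equally to real profits and positive real weights. For integer data all numbers stay small. Indeed, between consecutive values among $z_1,\dots,z_n$, each vertex passes its whole function to at most one later vertex. Every affine piece of $g_x$ therefore equals $P(Y)-\lambda W(Y)$ for some $Y\subseteq V$. Hence every item is $\pm(P(Y),W(Y))$ for some $Y$, and every stored sum involves $\mathcal O(n)$ such pairs. Positions can be compared by cross-multiplication, so \SaM\ is exact and strongly polynomial.
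\end{remark}

\section{Special classes of crown-free graphs}\label{sec:classes}
The $r\times s$ \emph{grid} has vertices $(i,j)$ with $1\le i\le r$ and $1\le j\le s$, and arcs from $(i,j)$ to $(i-1,j)$ and $(i,j-1)$ whenever these exist. A \emph{plane $st$-graph} is a directed acyclic graph with one initial and one final vertex, given with a planar embedding that has both on the outer face. The dismantling in the last part of the next proof goes back to Baker, Fishburn and Roberts \cite{BFR}.

\begin{proposition}\label{prop:classes}
Directed forests, grids and plane $st$-graphs have elimination orderings that can be found in $\mathcal O(n)$ time. Their layers can thus be computed in $\mathcal O(n\log n)$ time and $\mathcal O(n)$ space.
\end{proposition}
\begin{proof}
In a forest, repeatedly remove a vertex incident with at most one arc. It is thin, and its removal does not affect reachability among the others.

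In a grid, take the rows $i=1,\dots,r$ in turn, each by decreasing $j$. Then $\lo(i,j)=(i,j-1)$ and $\hi(i,j)=(i+1,j)$ whenever these vertices exist.

For a plane $st$-graph we use the standard sweep of its faces \cite{TT}. Each inner face is bounded by a left and a right directed path with the same ends. Process the inner faces from left to right in a topological order of the dual graph, deleting the arcs and inner vertices of each left path. When a face is reached, its left path lies on the current outer boundary, and the inner vertices of that path have one entering and one leaving arc. They can be eliminated one after another, with their current neighbours on the path as $\hi$ and $\lo$. The right path preserves reachability among the remaining vertices. At the end a directed path is left. The sweep takes linear time.
\end{proof}

\begin{corollary}
Let $G$ be a two-dimensional grid with $n$ vertices, with real observations $y_v$ and weights $w_v>0$. The isotonic regression problem
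\[
\min\Bigl\{\sum_{v\in V}w_v(\xi_v-y_v)^2:\ \xi\in\mathbb R^V,\ \xi_u\le\xi_v\text{ for }(u,v)\in A\Bigr\}
\]
can be solved exactly in $\mathcal O(n\log n)$ operations and $\mathcal O(n)$ space. The same holds for any crown-free graph given with an elimination ordering.
\end{corollary}
\begin{proof}
Put $p_v=w_vy_v$. The vector $\theta$ of thresholds is feasible, and we recall why it is optimal. Let $\xi$ be feasible and let $L$ be smaller than all entries of $\xi$ and $\theta$. The sets $Y_\lambda=\{v:\xi_v\ge\lambda\}$ are closed, and
\[
\sum_vw_v(\xi_v-y_v)^2=\sum_vw_v(L-y_v)^2-2\int_L^\infty\bigl(P(Y_\lambda)-\lambda W(Y_\lambda)\bigr)\,d\lambda.
\]
The choice $\xi=\theta$ maximizes the integrand for every $\lambda$. Now apply Theorem~\ref{thm:sam} and Proposition~\ref{prop:classes}.
\end{proof}

\begin{remark}
Crown-free graphs need not resemble trees or planar graphs. Take a directed path $v_1,\dots,v_r$, and for any collection of pairs $i<j$ add a vertex $x_{ij}$ with arcs $(v_i,x_{ij})$ and $(x_{ij},v_j)$. The added vertices, followed by the path, form an elimination ordering. Every undirected graph is a minor of a graph of this form. In particular, Theorem~\ref{thm:sam} does not rely on separators of bounded size, such as the cluster boundaries used by \RaC.
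\end{remark}

\section{Conclusion}
The greedy rule of Dose, Furini and Locatelli is correct on all crown-free precedence graphs, and among graphs with a single initial vertex it is correct for all data on no others. The elimination ordering behind this result also leads to \SaM. Once the ordering is known, \SaM\ solves the parametric MCP on the whole class within the time bound of \RaC\ and in linear space.

Two questions remain. First, our general procedure for finding the ordering has a quadratic bound even on sparse graphs. A near-linear procedure would give a near-linear algorithm for all crown-free graphs without a supplied ordering. Second, the coordinatewise order on an arbitrary set of points in the plane can contain crowns, so our $\mathcal O(n\log n)$ bound does not cover scattered bivariate data. We do not know whether it can be extended to that case.

\appendix
\section{Execution of \PaC\ and \SaM}
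Consider the $2\times2$ grid with arcs $(3,1),(3,2),(1,4),(2,4)$, unit weights and profits $(p_1,p_2,p_3,p_4)=(4,-2,3,-1)$.

\paragraph{\PaC.} The four wings have ratios $1/2$, $7/2$, $4$ and $-2$, and the final vertex has ratio $-1$. The algorithm contracts $(1,4)$, after which the arc from $3$ to the merged vertex is transitive and is deleted. The best wing is now $\{3\}$, with ratio $3$, so $(3,2)$ is contracted. Two peels then output $\{1,4\}$ and $\{2,3\}$.

\paragraph{\SaM.} The numbering is an elimination ordering, with $\lo(1)=\lo(2)=\lo(3)=4$ and $\hi(1)=\hi(2)=3$. The first two zeros are $z_1=4$ and $z_2=-2$. On $[-2,4]$ we have $g_3(\lambda)=1-2\lambda$, so $z_3=1/2$. On $[1/2,4]$ we have $g_4(\lambda)=3-2\lambda$, so $z_4=3/2$. Formula \eqref{eq:theta} gives $\theta_4=\theta_1=3/2$ and $\theta_3=\theta_2=1/2$, which are the same two layers.

\end{document}
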